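# Exponential inequalities with the exact variance for weakly dependent random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sums over arbitrary finite sets of a bounded, not necessarily stationary, random field on $\mathbb Z^d$. Suppose that the variance of the sum has the order of the volume and that the mixing coefficient $\varphi_{\infty,2}$ tends to zero. We show that Gaussian moderate deviations hold at all scales, with the exact variance, if $\sum_r r^{d/2-1}\varphi_{\infty,1}(r)<\infty$, and that no weaker monotone rate suffices. If $\varphi_{\infty,2}(r)=O(r^{-a})$ with $a>(1+\sqrt2)d/2$, we obtain Bernstein's inequality with the exact variance and Cramér's bound on the relative error. The proofs rest on an entropy argument that controls the exponentially tilted measures. It also gives Hoeffding and Bernstein inequalities on arbitrary index sets, with constants expressed through conditional expectations.

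**Key words:** Random fields, mixing, exponential inequality, moderate deviations, relative entropy.

**AMS Subject Classification:** Primary 60F10, 60E15; Secondary 60G60.

## 1 Introduction

Throughout, $X_1,\dots,X_n$ are centered random variables, $S$ is their sum, $\sigma^2=E[S^2]$ and $\Lambda(t)=\log E[e^{tS}]$. For independent variables bounded by one,

$$\Lambda(t)=\frac{\sigma^2t^2}{2}+O(n|t|^3),\tag{1}$$

and this is the source of the classical estimates of small probabilities. We ask how much dependence such an expansion can tolerate when the index set has no useful order.

The main example is a field $(X_k)_{k\in\mathbb Z^d}$ summed over a set $\Gamma$ of $n$ sites. Distances are taken in the supremum norm, and the usual mixing coefficients are

$$\varphi(\mathcal G,\mathcal A)=\sup_{B\in\mathcal A}\|P(B|\mathcal G)-P(B)\|_\infty,\qquad \varphi_{\infty,p}(r)=\sup_{1\le|I|\le p}\varphi\big(\sigma(X_i:d(i,I)\ge r),\,\sigma(X_i:i\in I)\big).$$

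For bounded fields, Dedecker [10] proved a Hoeffding inequality when $\sum r^{d-1}\varphi_{\infty,1}(r)<\infty$. Delyon [12] set out to obtain the upper bound in (1). He reached it when $\sum r^{2d-1}\varphi_{\infty,2}(r)<\infty$, but with $\sigma^2$ replaced by the largest variance of a subsum. When some covariances are negative, this can change the constant in the exponent.

For stationary sequences, martingale approximation does better. The condition $\sum r^{-1/2}\|E[X_r|X_i,\,i\le0]\|_\infty<\infty$ gives a Hoeffding inequality [18] and, together with a condition on conditional covariances, moderate deviations [11]. Blanchard, Carpentier and Zadorozhnyi [2] developed a multiscale martingale approximation for fields and obtained Hoeffding and moment inequalities for sums over rectangles. This is the closest work on the Hoeffding side, and we claim no priority for the exponent $d/2$ in that case. Such inequalities do not identify the variance.

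Our results on $\mathbb Z^d$ are as follows (Theorem 10). Assume that $|X_k|\le1$, that $\varphi_{\infty,2}(r)\to0$ at any speed, and that

$$\sum_{r\ge1}r^{d/2-1}\varphi_{\infty,1}(r)<\infty.\tag{2}$$

Then there is a function $\varepsilon$, independent of $\Gamma$, such that

$$\Big|\Lambda(t)-\frac{\sigma^2t^2}{2}\Big|\le nt^2\varepsilon(t),\qquad \lim_{t\to0}\varepsilon(t)=0.\tag{3}$$

Along sets for which $\sigma^2\ge cn$, it follows that

$$\log P(S\ge x\sigma)\sim-\frac{x^2}{2}\qquad\text{whenever } x\to\infty,\ x=o(\sqrt n).\tag{4}$$

Condition (2) is the exact threshold: every monotone rate that violates it admits a counterexample (Theorem 11).

If $\varphi_{\infty,2}(r)=O(r^{-a})$ with $a>(1+\sqrt2)d/2\approx1.21\,d$, we obtain (1) itself. If also $\sigma^2\ge cn$, we get Cramér's estimate in the same form as for independent variables:

$$\Big|\frac{P(S>x\sigma)}{1-\Phi(x)}-1\Big|\le C\,\frac{1+x^3}{\sqrt n}\qquad\text{for } x\ge0,\ C(1+x^3)\le\sqrt n,\tag{5}$$

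where $\Phi$ is the standard normal distribution function. We do not know whether the exponent $(1+\sqrt2)d/2$ is the best one. Estimates of this kind are known for locally dependent variables [16], linear fields [1] and time series [15]. See also [19] for the Berry–Esseen bound for $\varphi$-mixing sequences, and [22] for the quadratic behaviour of $\Lambda$ under a coupling assumption.

**First order approach.** The general results use no geometry. Let $\mathcal A_k\supset\sigma(X_k)$ be σ-fields, and for $N\subset\{1,\dots,n\}$ let $\mathcal G_N=\sigma(\mathcal A_i,\ i\notin N)$. As in [12], each index ranks the variables according to their influence on it. We record this ranking as a chain

$$\emptyset=N^k_0\subset N^k_1\subset\cdots,\qquad N^k_\ell=\{1,\dots,n\}\ \text{ for large }\ell,\qquad \mathcal G^k_\ell=\mathcal G_{N^k_\ell}.\tag{6}$$

Write $\operatorname{osc}Y=\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y$ and $\delta^k_\ell=\sup_{B\in\mathcal A_k}\operatorname{osc}P(B|\mathcal G^k_\ell)$, and set

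$$b_k=\sum_{\ell\ge0}|N^k_{\ell+1}|^{1/2}\operatorname{osc}E[X_k|\mathcal G^k_\ell],\qquad w_k=\Big(\sum_{\ell\ge0}\big(|N^k_{\ell+1}|\,\delta^k_\ell\big)^{1/2}\Big)^2.\tag{7}$$

We show that Hoeffding's inequality holds for all bounded variables, with its original constant, once the range of $X_k$ is replaced by $b_k$. Likewise, for variables bounded above, a Bernstein inequality holds with $\sum E[X_k^2]$, at the price of a factor $\max w_k$. The corresponding bound of [12] carries an additive term built from uniform norms, which can dominate when the variances are small. For $\varphi$-mixing sequences, variance-sensitive bounds go back to Samson [20].

The proof is by entropy. The passage from entropy inequalities to exponential ones is classical [17, 6]; see [5] for weakly dependent spins. The new step is to take a measure that is nearly extremal in the desired inequality and to resample a group of variables, as in the variational principle for Gibbs measures [13]. Extremality forces the entropy lost in this operation to be at most proportional to the size of the group.

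**Second order results.** A modification of the same argument applies to the tilted measure $e^{tS-\Lambda(t)}P$. Under this measure, any sum of $j\le t^{-2}$ variables is still of order $\sqrt j$. This lets us carry out the approximate Gaussian integration by parts of [3, 12] on whole groups of variables, and directly under the tilted measure. The use of groups lowers the mixing rate. Working under one tilted measure removes the supremum over subsums and gives lower bounds as well. This part requires bounded variables and conditioning on all distant sites, not only the earlier ones.

Sections 2 and 3 treat the first and second order. Section 4 evaluates the constants for mixing fields and proves the optimality of (2). The Appendix contains three auxiliary facts.

## 2 First order approach

### 2.1 General bounds

Let $K(Q|Q')$ denote relative entropy. Let $\mathcal P$ be the set of probability measures $Q=fP$ with $f$ measurable with respect to $\mathcal G_\emptyset$ and $K(Q|P)<\infty$. The Hellinger distance between $Q$ and $P$ on $\mathcal A_k$ is

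$$H_k(Q)=\big\|E[f|\mathcal A_k]^{1/2}-1\big\|_2 .$$

**Theorem 1.** *Take any chains (6), and define $b_k$ and $w_k$ by (7), with the convention $0/0=0$.*

*(a) If the $X_k$ are bounded, then for all $Q\in\mathcal P$ and $a\in\mathbb R^n$*

$$2\sum_k\frac{E_Q[X_k]^2}{b_k^2}\le K(Q|P),\tag{8}$$

$$E\Big[\exp\sum_ka_kX_k\Big]\le\exp\Big(\frac18\sum_ka_k^2b_k^2\Big).\tag{9}$$

*(b) For all $Q\in\mathcal P$*

$$\sum_k\frac{H_k(Q)^2}{w_k}\le K(Q|P).\tag{10}$$

*If $X_k\le m$ and $w_k\le w$ for all $k$, where $m,w>0$, and if $v=\sum_kE[X_k^2]<\infty$, then*

$$\Lambda(t)\le\frac{wvt^2}{1-wmt},\qquad 0\le t<\frac1{wm}.\tag{11}$$

**Remark.** For independent variables, take $\mathcal A_k=\sigma(X_k)$ and $N^k_1=\{k\}$. Then $b_k=\operatorname{osc}X_k$ and (9) is Hoeffding's inequality. For a dependency graph one gets $b_k^2=(1+\deg k)(\operatorname{osc}X_k)^2$, which contains the maximal degree form of Janson's inequality [14]. In general, suppose that the conditional expectation of $X_k$ is bounded by $\theta_j$ when its $j$ closest variables are hidden, with $\theta_j$ nonincreasing. Chains of doubling sizes then give $b_k\le C\sum_{j\ge0}(j+1)^{-1/2}\theta_j$.

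We prepare the proof with two lemmas. For $Q=fP\in\mathcal P$, put $Q^N=E[f|\mathcal G_N]P$. This measure agrees with $Q$ on $\mathcal G_N$, and the chain rule for entropy reads

$$K(Q|P)=K(Q|Q^N)+K(Q^N|P).\tag{12}$$

**Lemma 2.** *Let $F_1,\dots,F_n$ be bounded functions on $\mathcal P$ such that $F_i(Q)$ depends only on the restriction of $Q$ to $\mathcal A_i$. Set $J(Q)=\sum_iF_i(Q)-K(Q|P)$. If $J(Q)\ge\sup J-\varepsilon$, then for every $N$*

$$K(Q|Q^N)\le\varepsilon+\sum_{i\in N}\big(F_i(Q)-\inf F_i\big).\tag{13}$$

*Proof.* We have $F_i(Q^N)=F_i(Q)$ for $i\notin N$. Hence, by (12),

$$\varepsilon\ge J(Q^N)-J(Q)=K(Q|Q^N)+\sum_{i\in N}\big(F_i(Q^N)-F_i(Q)\big).\qquad\square$$

Such a $Q$ will be called $\varepsilon$-extremal. One exists for every $\varepsilon>0$, since $J$ is bounded above.

**Lemma 3.** *For every $Q\in\mathcal P$, the inequality*

$$D_k(Q)\le\sum_{\ell\ge0}\eta^k_\ell\,K\big(Q|Q^{N^k_{\ell+1}}\big)^{1/2}\tag{14}$$

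*holds in each of the following cases:*

*(a) $X_k$ is bounded, $D_k(Q)=\sqrt2\,|E_Q[X_k]|$ and $\eta^k_\ell=\operatorname{osc}E[X_k|\mathcal G^k_\ell]$;*

*(b) $D_k(Q)=H_k(Q)$ and $\eta^k_\ell=(\delta^k_\ell)^{1/2}$.*

*Proof.* Write $Q_\ell=Q^{N^k_\ell}=f_\ell P$. This sequence starts at $Q$ and ends at $P$. Both $f_\ell$ and $f_{\ell+1}$ are $\mathcal G^k_\ell$-measurable, and (12) gives

$$K(Q_\ell|Q_{\ell+1})=K(Q_\ell|P)-K(Q_{\ell+1}|P)\le K(Q|Q_{\ell+1}).$$

In case (a), put $\xi=E[X_k|\mathcal G^k_\ell]$. By Pinsker's inequality,

$$|E[(f_\ell-f_{\ell+1})X_k]|=|E[(f_\ell-f_{\ell+1})\xi]|\le\big(K(Q_\ell|Q_{\ell+1})/2\big)^{1/2}\operatorname{osc}\xi .$$

In case (b), Proposition 12 and the usual comparison of Hellinger distance with entropy give

$$\big\|E[f_\ell|\mathcal A_k]^{1/2}-E[f_{\ell+1}|\mathcal A_k]^{1/2}\big\|_2^2\le\delta^k_\ell\big\|f_\ell^{1/2}-f_{\ell+1}^{1/2}\big\|_2^2\le\delta^k_\ell K(Q_\ell|Q_{\ell+1}).$$

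In both cases we conclude with the triangle inequality. □

*Proof of Theorem 1.* In either case of Lemma 3, set $c_k=\sum_\ell\eta^k_\ell|N^k_{\ell+1}|^{1/2}$. If $c_k=0$, then $D_k=0$ by (14). Fix $0<\theta<1$ and take $F_i=\theta D_i^2/c_i^2$ in Lemma 2. Let $Q$ be $\varepsilon$-extremal and let $h=\max_iD_i(Q)/c_i$. Then (13) gives

$$K(Q|Q^N)\le|N|(\theta h^2+\varepsilon).$$

Insert this in (14), for an index $k$ at which the maximum $h$ is attained. We get $h^2\le\theta h^2+\varepsilon$. Consequently

$$\sup J\le\varepsilon+nh^2\le\varepsilon+\frac{n\varepsilon}{1-\theta}.$$

Letting $\varepsilon\to0$ and then $\theta\to1$ proves (8) and (10).

If $Q$ has density proportional to $e^Z$, then $\log E[e^Z]=E_Q[Z]-K(Q|P)$. With $Z=\sum a_kX_k$, inequality (9) follows from (8) and $ax-2x^2/b^2\le a^2b^2/8$.

For (11), take $Z=tS$. The density of $Q$ is then bounded; let $g_k$ be its conditional expectation given $\mathcal A_k$. For $x<1/w$, the maximum over $s$ of $xs^2-(s-1)^2/w$ equals $x/(1-wx)$. So (10) gives

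$$\Lambda(t)\le\sum_kE\Big[tX_kg_k-\frac{(\sqrt{g_k}-1)^2}{w}\Big]\le\sum_kE\Big[\frac{tX_k}{1-wtX_k}\Big]=\sum_kE\Big[\frac{wt^2X_k^2}{1-wtX_k}\Big],$$

where the last step uses $E[X_k]=0$. □

### 2.2 Conditioning on the past only

For time series, or for fields in lexicographic order, one may prefer to condition only on earlier variables. In this subsection the sets $N^k_\ell$ increase from $\emptyset$ to $\{1,\dots,k\}$, and $\mathcal G^k_\ell=\sigma(\mathcal A_i:\ i\le k,\ i\notin N^k_\ell)$.

**Theorem 4.** *Suppose that for each $\ell\ge1$ there is a number $n_\ell\ge1$ such that $|N^k_\ell|\le n_\ell$ for all $k$, and no index lies in more than $n_\ell$ of the sets $N^1_\ell,\dots,N^n_\ell$. Then Theorem 1 holds with $b_k$ and $w_k$ replaced by*

$$b=2\sum_{\ell\ge0} n_{\ell+1}^{1/2}\max_k\operatorname{osc}E[X_k|\mathcal G^k_\ell],\qquad w=4\Big(\sum_{\ell\ge0}\big(n_{\ell+1}\max_k\delta^k_\ell\big)^{1/2}\Big)^2 .$$

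*Proof.* Let $\eta_\ell=\max_k\eta^k_\ell$ and $c=\sum_\ell\eta_\ell n_{\ell+1}^{1/2}$, which we may assume positive. Set

$$\beta_{ki}=\frac1{2c}\sum_\ell\eta_\ell\,n_{\ell+1}^{-1/2}\,1_{i\in N^k_{\ell+1}}.$$

Then $\sum_k\beta_{ki}\le1/2$, and $\beta_{ki}=0$ for $i>k$. We prove by induction on $p$ that

$$J_p(Q)=\frac1{2c^2}\sum_{i\le p}\Big(1-\sum_{k\le p}\beta_{ki}\Big)D_i(Q)^2-K(Q|P)\le0 .$$

This is clear for $p=0$. Replacing $Q$ with $Q^{\{p+1,\dots,n\}}$ does not decrease $J_p$. We may therefore work with $\mathcal A_1,\dots,\mathcal A_p$ alone, and for this family $(N^p_\ell)_\ell$ is a chain in the sense of (6).

Let $Q$ be $\varepsilon$-extremal for $J_p$. By (14), the Cauchy–Schwarz inequality and (13),

$$D_p(Q)^2\le c\sum_\ell\eta_\ell\,n_{\ell+1}^{-1/2}K\big(Q|Q^{N^p_{\ell+1}}\big)\le c^2\varepsilon+\sum_i\beta_{pi}D_i(Q)^2 .$$

Thus $J_p(Q)\le J_{p-1}(Q)+\varepsilon/2\le\varepsilon/2$, and letting $\varepsilon\to0$ completes the induction. For $p=n$ we obtain $\sum_iD_i(Q)^2\le4c^2K(Q|P)$. This is (8) or (10), and (9) and (11) follow as before. □

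### 2.3 Deviation bounds

**Corollary 5.** *Under the assumptions of (9) and (11) respectively, in the setting of Theorem 1 or Theorem 4, we have for $A>0$*

$$P(S\ge A)\le\exp\Big(-\frac{2A^2}{\sum_kb_k^2}\Big),\tag{15}$$

$$P(S\ge A)\le\exp\Big(-\frac{A^2}{w(4v+2mA)}\Big).\tag{16}$$

*Proof.* Use $P(S\ge A)\le e^{\Lambda(t)-tA}$ with $t=4A/\sum b_k^2$ for (15), and with $t=A/(2wv+wmA)$ for (16). □

## 3 Second order approach

We return to the chains (6). In this section the variables are bounded and $C$ denotes universal constants. Let $L$ be the smallest integer with $4^{L-1}\ge n$. We assume that $N^k_\ell=\{1,\dots,n\}$ for $\ell\ge L$, and that for all $\ell\ge0$

$$\max_k|N^k_{\ell+1}|\le4^\ell,\qquad\max_i|\{k:\ i\in N^k_{\ell+1}\}|\le4^\ell.\tag{17}$$

After multiplying the variables by a constant, we also assume

$$\sum_{\ell\ge0}2^\ell\alpha_\ell\le1,\qquad\text{where }\alpha_\ell=\max_k\|E[X_k|\mathcal G^k_\ell]\|_\infty.\tag{18}$$

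Then $b_k\le2$, so that $\sigma^2\le n$ and $0\le\Lambda(t)\le nt^2/2$ by (9).

Conditional covariances enter through the quantities

$$U^k_\ell=\sum_{i\in N^k_\ell}X_i,\qquad\psi_{\ell,p}=\max_k\big\|E[X_kU^k_\ell|\mathcal G^k_p]-E[X_kU^k_\ell]\big\|_\infty,$$

$$\chi_p=\min_{0\le\ell\le p}\Big(\psi_{\ell,p}+\sum_{j\ge\ell}2^j\alpha_j\Big),\qquad\rho(t)=1+\sum_{p\ge0:\ 2^p|t|\le1}2^p\chi_p,\qquad\rho=\rho(0).\tag{19}$$

The sequence $\chi_p$ is nonincreasing, with $\chi_0\le1$ and $\chi_L=0$.

### 3.1 The tilted measures

Let $P_t=e^{tS-\Lambda(t)}P$, with expectation $E_t$. We assume nothing about the dependence under $P_t$. Nevertheless, (9) survives up to a drift of order $t$ at each site.

**Theorem 6.** *Under (17) and (18), for all $t\ge0$ and $a\in\mathbb R^n$*

$$E_t\Big[\exp\sum_ka_kX_k\Big]\le\exp\Big(\frac12\sum_ka_k^2+5t\sum_k|a_k|\Big).\tag{20}$$

*Proof.* The case $t=0$ is (9), so let $t>0$. We use Lemma 2 with $F_i(Q)=F(E_Q[X_i])$, where

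$$F(x)=tx+\tfrac12(|x|-5t)_+^2,\qquad\inf F=-\tfrac{11}2t^2 .$$

Let $Q$ be $\varepsilon$-extremal with $\varepsilon<2t^2$, and let $h=\max_i|E_Q[X_i]|$. By (13),

$$K(Q|Q^N)\le|N|\big(F(h)+\tfrac{11}2t^2+\varepsilon\big).$$

Lemma 3(a) and the bound $b_k\le2$ now give

$$h^2\le2th+(h-5t)_+^2+11t^2+2\varepsilon .$$

If $h\ge5t$, this reads $8th\le36t^2+2\varepsilon<40t^2$, a contradiction. So $h<5t$, and the quadratic part of every $F_i$ vanishes at $Q$. Therefore

$$J(Q)=tE_Q[S]-K(Q|P)\le\Lambda(t).$$

Letting $\varepsilon\to0$ gives $\sup J\le\Lambda(t)$. In other words, every $Q\in\mathcal P$ satisfies

$$\frac12\sum_i\big(|E_Q[X_i]|-5t\big)_+^2\le K(Q|P)-tE_Q[S]+\Lambda(t)=K(Q|P_t).$$

Apply this to $Q$ proportional to $\exp(\sum a_kX_k)P_t$, and use $ax-\frac12(|x|-5t)_+^2\le\frac12a^2+5t|a|$. □

In particular, if $U$ is a sum of at most $4^j$ distinct variables $X_i$ and $2^jt\le1$, then

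$$E_t\big[\exp(s2^{-j}|U|)\big]\le2e^{s^2/2+5s},\qquad s\ge0.\tag{21}$$

### 3.2 The Laplace transform

**Theorem 7.** *Under (17) and (18), for all real $t$*

$$\Big|\Lambda(t)-\frac{\sigma^2t^2}2\Big|\le Cn|t|^3\rho(t).\tag{22}$$

The proof is based on an approximate integration by parts under $P_t$. Put $T^k_j=U^k_{j+1}-U^k_j$. For each $p$, choose an index $\ell=\ell(p)$ attaining the minimum in (19), and define

$$A^k_p=\psi_{\ell,p}+\sum_{j=\ell}^p\alpha_j\big(|T^k_j|+2^j\big),\qquad B^k_p=|U^k_p|+|U^k_{p+1}|.$$

**Lemma 8.** *Let $0\le t\le1$, and let $M$ be the largest integer such that $M\le L$ and $2^Mt\le1$. Let $f$ be a bounded $C^1$ function with bounded derivative, and set*

$$\kappa=t^2\|f\|_\infty+t\|f'\|_\infty,\qquad\omega(s,B)=\sup_{|u|\le B}|f'(s+u)-f'(s)|.$$

*Then*

$$\big|E_t[(S-t\sigma^2)f(S)-\sigma^2f'(S)]\big|\le Cn\rho(t)\kappa+2\sum_k\sum_{p<M}E_t\big[A^k_p\,\omega(S,B^k_p)\big].\tag{23}$$

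*Proof.* Fix $k$ and omit the superscript. Set

$$F(s)=e^{ts-\Lambda(t)}f(s),\qquad S_p=S-U_p,\qquad Y_p=X_kU_p-E[X_kU_p],$$

$$Z_p=E[X_kF(S_p)]+E[Y_pF'(S_p)]-E[X_kS_p]\,E[F'(S)].$$

Since $U_0=0$, the sum over $k$ of the numbers $Z_0$ is the expectation on the left of (23). From $S_p=S_{p+1}+T_p$ we get

$$\begin{aligned}Z_p-Z_{p+1}={}&E\big[X_k\big(F(S_p)-F(S_{p+1})-T_pF'(S_{p+1})\big)\big]\\&+E\big[Y_p\big(F'(S_p)-F'(S_{p+1})\big)\big]+E[X_kT_p]\,E[F'(S_{p+1})-F'(S)].\end{aligned}$$

The variables $S_j$, $S_{j+1}$ and $T_j$ are $\mathcal G_j$-measurable, and $E[T_j^2]\le4^j$ by (9). Hence $|E[X_kT_j]|\le2^j\alpha_j$. Write $U_p=U_\ell+\sum_{\ell\le j<p}T_j$ with $\ell=\ell(p)$. For every bounded $\mathcal G_p$-measurable $V$, this gives

$$|E[Y_pV]|\le E\Big[\Big(\psi_{\ell,p}+\sum_{\ell\le j<p}\alpha_j(|T_j|+2^j)\Big)|V|\Big].\tag{24}$$

Let $O_p$ be the oscillation of $F'$ on $[S-B_p,S+B_p]$, an interval which contains $S_p$ and $S_{p+1}$. The first term of $Z_p-Z_{p+1}$ is at most $\alpha_pE[|T_p|O_p]$ in absolute value, and the third is at most $2^p\alpha_pE[O_p]$. Bounding the second by (24), we find

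$$|Z_p-Z_{p+1}|\le E[A_pO_p].$$

Now $e^{\Lambda(t)-tS}\big(F'(S+u)-F'(S)\big)$ equals

$$(e^{tu}-1)(tf+f')(S+u)+t\big(f(S+u)-f(S)\big)+f'(S+u)-f'(S).$$

Therefore

$$|Z_p-Z_{p+1}|\le4\kappa E_t[A_pB_pe^{tB_p}]+2E_t[A_p\,\omega(S,B_p)].$$

By (21), for $p\le M$ the norms of $A_p$, $e^{tB_p}$ and $B_pe^{tB_p}$ in $L^2(P_t)$ are at most $C\chi_p$, $C$ and $C2^p$ respectively. So the first term on the right is at most $C\kappa2^p\chi_p$.

It remains to bound $Z_M$. If $M=L$, then $S_M=0$ and $Z_M=0$. Otherwise $2^Mt>1/2$. Both $2^M\alpha_M$ and $|E[X_kS_M]|$ are at most $\sum_{j\ge M}2^j\alpha_j\le\chi_M$. Using (24) and (21) again,

$$|Z_M|\le C2^{-M}\chi_M\|f\|_\infty+C\chi_M\big(t\|f\|_\infty+\|f'\|_\infty\big)\le C\kappa2^M\chi_M .$$

Summing over $p$ and $k$ gives (23). □

*Proof of Theorem 7.* Changing the sign of the variables does not affect the coefficients, so we may take $t>0$. For $t>1$, both terms on the left of (22) lie in $[0,nt^2/2]$ and there is nothing to prove.

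Let $0<s\le t\le1$. Lemma 8 with $f=1$ gives

$$|\Lambda'(s)-s\sigma^2|\le Cns^2\rho(s).$$

Let $p$ be the largest integer with $2^pt\le1$. Since $\chi$ is nonincreasing, $\rho(s)\le\rho(t)+2\chi_p/s$. Moreover $\chi_p\le2t\rho(t)$. Hence $s^2\rho(s)\le5t^2\rho(t)$, and we integrate over $s$. □

### 3.3 Applications to deviation bounds

**Theorem 9.** *Assume (17), (18) and $\sigma>0$, and set $\gamma=n\rho/\sigma^3$. Then*

$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2\sigma^2+C\gamma\sigma A}\Big),\qquad A>0,\tag{25}$$

$$\sup_x|P(S\le x\sigma)-\Phi(x)|\le C\gamma,\tag{26}$$

$$\Big|\frac{P(S>x\sigma)}{1-\Phi(x)}-1\Big|\le C(1+x^3)\gamma\qquad\text{if } x\ge0 \text{ and }(1+x^3)\gamma\le1.\tag{27}$$

**Remark.** We combine Cramér's change of measure with Stein's method; compare [7]. The device of bounding a Kolmogorov distance in terms of itself is borrowed from [4].

*Proof.* By (22), $\Lambda(t)\le\sigma^2t^2/(2-2ct)$ for $0\le t<1/c$, where $c=2C\gamma\sigma$. The choice $t=A/(\sigma^2+cA)$ gives (25).

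Inequality (26) is trivial if $\gamma>1$. So let $x$ be as in (27), and put $t=x/\sigma$ and $\lambda=1+x^2$. Then $n\rho t^3=\gamma x^3\le1$. In particular $t\le1$, and (22) gives

$$|\Lambda(t)-x^2/2|\le C\gamma x^3,\qquad\Lambda(2t)\le2x^2+C.$$

Let $G(z)=\Phi((z-t\sigma^2)/\sigma)$. We shall prove

$$\delta:=\sup_z|P_t(S\le z)-G(z)|\le C\lambda\gamma.\tag{28}$$

*Step 1: an average over the sites.* Fix $p<M$. If $\chi_p=0$, then $A^k_p=0$ and this index contributes nothing to (23). Otherwise set

$$R_k=1+\frac{A^k_p}{\chi_p}+2^{-p}B^k_p,\qquad V=\frac1n\sum_kR_k^4 .$$

We claim that

$$E_t[(V-C\lambda)_+]\le C4^p/n.\tag{29}$$

By Minkowski's inequality, $V^{1/4}\le2+\mathcal N(X)$. Here $\mathcal N$ is a combination, with nonnegative coefficients of sum at most 3, of seminorms of the form

$$y\mapsto\Big(\frac1n\sum_k\Big|2^{-j}\sum_{i\in I_k}y_i\Big|^4\Big)^{1/4},\qquad I_k\subset N^k_{j+1},\quad j\le p.$$

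Such a seminorm has expectation at most $3^{1/4}$ at a standard Gaussian vector. If $y$ is a unit vector, then $|2^{-j}\sum_{I_k}y_i|^2\le\sum_{I_k}y_i^2\le1$. By (17), the seminorm of $y$ is therefore at most $(4^j/n)^{1/4}$. Now (9) and Proposition 14 give

$$P\big(V>C(1+s^44^p/n)\big)\le2e^{-s^2},\qquad s\ge0 .$$

By the Cauchy–Schwarz inequality, every event $B$ satisfies $P_t(B)\le e^{\Lambda(2t)/2}P(B)^{1/2}\le Ce^{x^2}P(B)^{1/2}$. Take $s^2=2x^2+u$, and note that $x^44^p/n=x^2(2^pt)^2\sigma^2/n\le x^2$. We obtain

$$P_t\big(V>C\lambda+Cu^24^p/n\big)\le Ce^{-u/2},\qquad u\ge0,$$

and integration gives (29).

*Step 2: proof of (28).* By Proposition 13 and a change of scale, the equation

$$\sigma^2f_z'(s)-(s-t\sigma^2)f_z(s)=1_{s\le z}-G(z)$$

has a solution with $|f_z|\le\sigma^{-1}$ and $|f_z'|\le\sigma^{-2}$. Moreover, the variation measure $\mu$ of $\sigma^2f_z'$ has mass at most 2.

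For $\varepsilon>0$, let $f(s)=\varepsilon^{-1}\int_0^\varepsilon f_z(s+u)\,du$. Averaging the equation shows that $\sigma^2f'(s)-(s-t\sigma^2)f(s)+G(z)$ is within $\varepsilon/\sigma$ of a function lying between $1_{s\le z-\varepsilon}$ and $1_{s\le z}$. Hence

$$\delta\le\frac{2\varepsilon}\sigma+\sup_z\big|E_t[(S-t\sigma^2)f(S)-\sigma^2f'(S)]\big|.$$

We apply Lemma 8. Since $\kappa\le(x^2+x)/\sigma^3$, the first term in (23) is at most $C\lambda\gamma$. Averaging turns a unit jump at $y$ into a linear increase on $[y-\varepsilon,y]$, so

$$\sigma^2\omega(s,B)\le\min(1,B/\varepsilon)\int1_{|s-y|\le\varepsilon+B}\,\mu(dy).$$

Fix $p$ as in Step 1, and put $u=\varepsilon+2^p$ and $g_y(s)=\min(1,u^2/(s-y)^2)$. We have

$$A^k_p\le\chi_pR_k,\qquad\min(1,B^k_p/\varepsilon)\le2^{p+1}R_k/u,\qquad1_{|S-y|\le\varepsilon+B^k_p}\le R_k^2\,g_y(S).$$

It follows that

$$\sum_kE_t\big[A^k_p\,\omega(S,B^k_p)\big]\le\frac{4n2^p\chi_p}{\sigma^2u}\sup_yE_t[Vg_y(S)].$$

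The function $g_y$ has integral $4u$ and total variation 2, so $E_t[g_y(S)]\le2u/\sigma+2\delta$. Since $p<L$, we have $2^p<2\sqrt n$, and thus $4^p/n\le2u/\sigma$. With (29), this gives

$$E_t[Vg_y(S)]\le C\lambda(u/\sigma+\delta).$$

Summing over $p$ and using $u\ge\varepsilon$, we arrive at

$$\delta\le\frac{2\varepsilon}\sigma+C_1\lambda\gamma\Big(1+\frac{\sigma\delta}\varepsilon\Big)$$

with a universal $C_1$. The choice $\varepsilon=2C_1\lambda\gamma\sigma$ proves (28). For $x=0$, this is (26).

*Step 3: return to $P$.* With $W=S/\sigma-x$,

$$P(S>x\sigma)=e^{\Lambda(t)-x^2}E_t[e^{-xW}1_{W>0}].$$

The function $s\mapsto e^{-xs}1_{s>0}$ has total variation at most 2. The last expectation is therefore within $2\delta$ of its Gaussian value $e^{x^2/2}(1-\Phi(x))$, which is at least $1/(C(1+x))$. Now (27) follows from (28) and $|\Lambda(t)-x^2/2|\le C\gamma x^3$. □

## 4 The constants under mixing assumptions

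### 4.1 φ-mixing fields

**Theorem 10.** *Let $(X_k)_{k\in\mathbb Z^d}$ be a centered field, and let $S$ be its sum over a set $\Gamma$ of $n$ sites. Below, $C_d$ depends only on $d$, and the other constants do not depend on $\Gamma$.*

*(a) If $|X_k|\le1$ and (2) holds, then (9) and (15) hold with*

$$b_k=C_d\Big(1+\sum_rr^{d/2-1}\varphi_{\infty,1}(r)\Big).$$

*(b) If the $X_k$ are square integrable and $X_k\le m$, then (11) and (16) hold with*

$$w=C_d\Big(1+\sum_rr^{d/2-1}\varphi_{\infty,1}(r)^{1/2}\Big)^2,$$

*provided that this series converges.*

*(c) If $|X_k|\le1$, (2) holds and $\varphi_{\infty,2}(r)\to0$, then (3) holds. For each $c>0$, (4) holds along any sequence of sets with $\sigma^2\ge cn$.*

*(d) If $|X_k|\le1$ and $\varphi_{\infty,2}(r)=O(r^{-a})$ with $a>(1+\sqrt2)d/2$, then (1) holds. For each $c>0$ there is a constant $C$ such that $\sigma^2\ge cn$ implies (5), as well as*

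$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2\sigma^2+CA}\Big)\quad(A>0),\qquad\sup_x|P(S\le x\sigma)-\Phi(x)|\le\frac C{\sqrt n}.$$

*Proof.* List $\mathbb Z^d$ as $u_1=0,u_2,\dots$ in order of nondecreasing norm. Take $\mathcal A_k=\sigma(X_k)$ and

$$N^k_\ell=\Gamma\cap\big(k+\{u_1,\dots,u_{4^{\ell-1}}\}\big)\quad(1\le\ell<L),\qquad N^k_\ell=\Gamma\quad(\ell\ge L).$$

These chains satisfy (17). For $\ell\ge1$, the number $r_\ell=|u_{4^{\ell-1}+1}|$ has order $4^{\ell/d}$. For $1\le\ell<L$, the sites of $N^k_\ell$ are within distance $r_\ell$ of $k$, and the other sites of $\Gamma$ are at distance at least $r_\ell$. Thus $\delta^k_\ell\le2\varphi_{\infty,1}(r_\ell)$ and, when $|X_k|\le1$, also $\alpha_\ell\le2\varphi_{\infty,1}(r_\ell)$. Every nonincreasing $\theta\ge0$ satisfies

$$\sum_{\ell\ge1}2^\ell\theta(r_\ell)\le C_d\sum_{r\ge1}r^{d/2-1}\theta(r).$$

Parts (a) and (b) now follow from Theorem 1 and Corollary 5.

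In (c) and (d), condition (2) holds, so dividing the field by a constant independent of $\Gamma$ ensures (18). Suppose that $1\le\ell<p<L$ and $2r_\ell\le r_p$. Then every site of $\Gamma\setminus N^k_p$ is at distance at least $r_p/2$ from all of $N^k_\ell$. Treating each product $X_kX_i$ separately, we get

$$\chi_p\le C\Big(4^\ell\varphi_{\infty,2}(r_p/2)+\sum_{j\ge\ell}2^j\varphi_{\infty,1}(r_j)\Big).\tag{30}$$

Recall also that $\chi_p\le1$ for all $p$, and that $\chi_p=0$ for $p\ge L$.

In case (c), let $p\to\infty$ and then $\ell\to\infty$ in (30). This shows that $\chi_p\to0$ uniformly in $\Gamma$. Hence $|t|\rho(t)\to0$ as $t\to0$, uniformly in $\Gamma$, and Theorem 7 gives (3). In the regime of (4), it follows that $x^{-2}\Lambda(sx/\sigma)\to s^2/2$ for every real $s$. The Gärtner–Ellis theorem yields (4).

In case (d), put $a'=a/d$ and, for large $p$, take $\ell=\lfloor2a'p/(2a'+1)\rfloor$. Then

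$$\chi_p\le C\big(4^{\ell-a'p}+4^{(1/2-a')\ell}\big)\le C\,4^{-pa'(2a'-1)/(2a'+1)}.$$

The number $a'(2a'-1)/(2a'+1)$ exceeds $1/2$ when $a'>(1+\sqrt2)/2$. So $\rho$ is bounded uniformly in $\Gamma$, and Theorems 7 and 9 apply, with $\gamma\le C/\sqrt n$ when $\sigma^2\ge cn$. □

**Remark.** In (a) and (b), it is enough to define $\varphi_{\infty,1}$ by conditioning on the distant sites that precede $k$ in lexicographic order. To see this, intersect the chains above with the past of $k$ and use Theorem 4.

### 4.2 Optimality

The series in Theorem 10(b) converges if $\varphi_{\infty,1}(r)\le r^{-a}$ with $a>d$. For $0<a<d$, no single $w$ serves all such fields. Indeed, take a cube with side $R$ and $n=R^d$ sites, and let $p=R^{-a}$. Set $X_k=\xi\zeta_k-p/2$ in the cube and $X_k=0$ elsewhere, where $\xi$ and the $\zeta_k$ are independent Bernoulli variables with parameters $1/2$ and $p$. Then $\varphi_{\infty,1}(r)\le p1_{r<R}\le r^{-a}$ and $v\le np$. As $R\to\infty$, we have $np\to\infty$ and $P(S\ge np/4)\to1/2$, which contradicts (16) for any fixed $w$.

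For condition (2), the series itself is optimal.

**Theorem 11.** *Let $\theta$ be positive and nonincreasing, with $\sum_rr^{d/2-1}\theta(r)=\infty$. There is a centered field on $\mathbb Z^d$ with values $\pm1$ such that*

- *$\varphi_{\infty,1}(r)\le\theta(r)$ for all integers $r\ge1$, and $\varphi_{\infty,2}(r)\to0$;*
- *along a sequence of cubes, $\sigma^2/n\to\infty$ and $\sigma/n\to0$.*

*For this field (4) fails, and no inequality $\Lambda(t)\le Cnt^2$ holds for all $t$ and $\Gamma$.*

*Proof.* Put $\theta_j=\min\big(\theta(\lceil2^{1+j/d}\rceil),2^{-j/2}\big)$ and $\Delta_j=\theta_j-\theta_{j+1}\ge0$. By condensation, $\sum2^{j/2}\theta_j=\infty$. Since $\sum2^{j/2}\theta_j\le4\sum2^{j/2}\Delta_j$, the last series diverges too.

*Construction.* Tile $\mathbb N^d$ by nested boxes. The boxes of level 0 are the sites, and a box of level $j+1$ is the union of two adjacent boxes of level $j$, the coordinate directions being used in turn.

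We define a symmetric law $\mu_j$ for the signs in a box of level $j$, starting from the uniform law $\mu_0$. Let $\tau_j^2$ be the variance of the sum under $\mu_j$, and let $s_j=2^{-j/2}\tau_j$. With $g(y)=\max(-1,\min(y,1))$, and with $S'$, $S''$ the sums over the two halves, set

$$\mu_{j+1}=\big(1+p_j\,g(S'/\tau_j)\,g(S''/\tau_j)\big)\,\mu_j\otimes\mu_j,\qquad p_j=\frac{2^{j/2}\Delta_j}{20s_j}.$$

If $Y$ denotes the sum under $\mu_j$ divided by $\tau_j$, then

$$s_{j+1}^2=s_j^2\big(1+p_jE[Yg(Y)]^2\big).\tag{31}$$

So $s_j$ is nondecreasing, $s_j\ge1$ and $p_j\le1/20$. Since $g$ is odd, both marginals of $\mu_{j+1}$ equal $\mu_j$. These laws therefore define a field on $\mathbb N^d$. The other sites of $\mathbb Z^d$ receive independent uniform signs.

*The variance.* We first check by induction that $E[\cosh Y]\le2$ at every level. This holds for $j=0$. If it holds at level $j$, the power series of $\cosh$ and $E[Y^2]=1$ give $E[\cosh(Y/\sqrt2)]\le11/8$. Since $\tau_{j+1}\ge\sqrt2\tau_j$, the expectation at level $j+1$ is at most $\frac{21}{20}(\frac{11}8)^2<2$.

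In particular $E[Y^4]\le12$ and $E|Y|^3\le4$. By the Cauchy–Schwarz inequality,

$$E[Yg(Y)]\ge E\Big[\frac{Y^2}{1+|Y|}\Big]\ge\frac1{1+E|Y|^3}\ge\frac15 .$$

Now (31) gives $s_j^2+2^{j/2}\Delta_j/500\le s_{j+1}^2\le\frac{21}{20}s_j^2$. Hence $s_j\to\infty$ and $2^{-j}\tau_j\to0$. The boxes whose level is a multiple of $d$ are the required cubes.

*The mixing coefficients.* Let $B$ be a box of level $\ell$, with sum $S_B$. Condition on all the other signs in a larger box of the tiling. The conditional law on $B$ is proportional to $h(S_B)\mu_\ell$, where $h$ is the product of the factors attached to the boxes strictly containing $B$. We normalize so that $h(0)=1$. The function $\log h$ is Lipschitz with constant at most

$$\sum_{j\ge\ell}\frac{p_j}{(1-p_j)\tau_j}\le\frac{\theta_\ell}{19s_\ell^2}=:\nu,\qquad\text{and}\qquad\nu\tau_\ell\le\frac1{19s_\ell}.$$

In the next display, expectations are taken under $\mu_\ell$. We use Jensen's inequality, the symmetry of $\mu_\ell$, and the inequalities $y\sinh(uy)\le2u(\cosh y-1)$ and $e^{uy}-1\le u(e^y-1)$, valid for $y\ge0$ and $0\le u\le1/2$. They give

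$$E[h(S_B)]\ge e^{-1/19},\qquad|E[S_Bh(S_B)]|\le E[|S_B|\sinh(\nu|S_B|)]\le2\nu\tau_\ell^2,\qquad E|h(S_B)-1|\le3\nu\tau_\ell .$$

Exchanging the halves of sub-boxes preserves $\mu_\ell$ and $S_B$, and these exchanges act transitively on $B$. So all the signs in $B$ have the same conditional mean, whose absolute value is at most

$$2^{-\ell}e^{1/19}\,2\nu\tau_\ell^2\le\theta_\ell .$$

Also, the conditional law on $B$ is within $1/s_\ell$ of $\mu_\ell$ in total variation. By martingale convergence, both bounds remain valid when we condition on all sites outside $B$.

Given an integer $r\ge1$, take $\ell=d\lfloor\log_2r\rfloor$. A box of level $\ell$ has diameter less than $r$, and $\theta_\ell\le\theta(r)$. Thus $\varphi_{\infty,1}(r)\le\theta(r)$. For a pair of sites, apply the total variation bound successively to the one or two boxes containing them. The conditional law of the pair is then within $2/s_\ell$ of a fixed law. Hence $\varphi_{\infty,2}(r)\le4/s_\ell\to0$.

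*Conclusion.* An inequality $\Lambda(t)\le Cnt^2$ would force $\sigma^2\le2Cn$. Finally, along our cubes, $x=2n/\sigma$ tends to infinity and is $o(\sqrt n)$, while $P(S\ge x\sigma)=0$. So (4) fails. □

## A Technical inequalities

The first statement is a case of the contraction of divergences by the Dobrushin coefficient [9].

**Proposition 12.** *Let $f$ and $g$ be $\mathcal G$-measurable probability densities, and let $\delta=\sup_{B\in\mathcal A}\operatorname{osc}P(B|\mathcal G)$. Then*

$$\big\|E[f|\mathcal A]^{1/2}-E[g|\mathcal A]^{1/2}\big\|_2^2\le\delta\,\big\|f^{1/2}-g^{1/2}\big\|_2^2 .$$

*Proof.* Let $u\ge1$, $B\in\mathcal A$ and $c=\operatorname{ess\,inf}P(B|\mathcal G)\ge0$. Then

$$E[(f-ug)1_B]=c(1-u)+E\big[(f-ug)(P(B|\mathcal G)-c)\big]\le\delta E[(f-ug)_+].$$

Taking the supremum over $B$ gives $E\big[(E[f|\mathcal A]-uE[g|\mathcal A])_+\big]\le\delta E[(f-ug)_+]$. The same holds with $f$ and $g$ exchanged. We conclude with the identity

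$$(\sqrt x-\sqrt y)^2=\frac12\int_1^\infty\big((x-uy)_++(y-ux)_+\big)u^{-3/2}\,du .\qquad\square$$

The other two statements are quoted.

**Proposition 13** ([8], Lemmas 2.2 and 2.3). *The equation $g'(s)-sg(s)=1_{s\le z}-\Phi(z)$ has an absolutely continuous solution with $0<g\le1$ and $|g'|\le1$. For this solution, $sg(s)$ is increasing and has oscillation at most 1. In particular, $g'$ has total variation at most 2.*

**Proposition 14** (Talagrand's comparison theorem; [21], Theorems 2.2.27 and 2.4.1). *Let $X$ be a random vector in $\mathbb R^n$ with $E[e^{\langle a,X\rangle}]\le e^{|a|^2/2}$ for all $a$, where $|\cdot|$ is the Euclidean norm. Let $Z$ be a standard Gaussian vector. There is a universal constant $C$ such that, for every seminorm $\mathcal N$ and every $s\ge0$,*

$$P\Big(\mathcal N(X)>C\,E[\mathcal N(Z)]+Cs\sup_{|y|=1}\mathcal N(y)\Big)\le2e^{-s^2}.$$
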